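# On the Lightest Tails and Ergodicity of Linear Systems under Finite-Rate Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** The data-rate theorem says when a linear system can be stabilized through a finite alphabet, but not how rare its large excursions can be made. We settle this, up to a constant factor in the exponent, for controllable plants with spectral radius $\rho\ge1$ and nondegenerate Gaussian noise, over a noiseless $M$-ary channel whose rate exceeds the entropy of the plant. The lightest long-run tail at level $L$ is that of the plant left without control for $\log_M(\log L\,\log\log L)$ steps. For a diagonalizable plant with $\rho>1$, its exponent is of order $L^2/(\log L\,\log\log L)^{2\log\rho/\log M}$. Every policy has at least this tail along an unbounded sequence of levels. One time-invariant policy attains it at all large levels and makes the loop geometrically ergodic in the matching weighted norm. For $\rho>1$ we also determine, in the same sense, the slowest growth of the worst-case gain from large disturbances to the state. For $\rho>1$ and a noisy channel with feedback whose zero-error capacity exceeds the entropy, we determine the optimal power of $\log L$.

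## I. Introduction and literature review

Stabilization through a digital link is well understood at the level of moments. Consider the plant
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\mathbb R^d, \tag{1}$$
whose controller receives one of $M$ symbols per step. The entropy $h(A)$ is the sum of the logarithms of the moduli of the unstable eigenvalues. The data-rate theorem [1], [2] identifies $h(A)$ as the critical value of $\log M$. Kostina, Peres, Ranade and Sellke [3] showed that above this value any prescribed moment can be kept bounded under Gaussian noise. The standard policies are adaptive, or zooming, quantizers [4], [5]. Building on the random-time drift criteria of Yüksel and Meyn [6], Zurkowski, Yüksel and Linder [7] obtained geometric ergodicity of such a loop for a scalar plant.

Convergence in [7] is measured in a norm with a weight $f$, which specifies the costs that converge. The weight can grow only as fast as the tail of the invariant law permits. This raises a question that moment bounds, including the rate-cost results of [8], [9], leave open: how light can that tail be, over all coding and control policies? The answer governs the probability of leaving a large safe region. With a perfect link the tail can be Gaussian. The zooming quantizer of [7] loses a power of the level in the exponent, as we show in Section IV.

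The question has a deterministic counterpart. Martins [10] proved that finite-rate feedback cannot give an unstable plant a finite linear gain from disturbance to state. Liberzon and Nešić [11] and Sharon and Liberzon [12] achieved input-to-state stability with nonlinear gains; see [13] for a recent $H_\infty$ formulation. To our knowledge, neither the best tail nor the best growth of the gain has been determined.

In this paper we determine both, up to constants. Let $\rho\ge1$ be the spectral radius of $A$, and let $m$ be the size of the largest Jordan block with an eigenvalue of modulus $\rho$. For $L\ge e^e$ put
$$g(L)=\begin{cases}(\log L\,\log\log L)^{\log\rho/\log M}\,(\log\log L)^{m-1},&\rho>1,\\[2pt](\log\log L)^{m-1/2},&\rho=1.\end{cases} \tag{2}$$
Suppose that $(A,B)$ is controllable, the noise is nondegenerate Gaussian, and $\log M>h(A)$. Then the optimal long-run probability of $\{|x_t|>L\}$ is
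$$\exp\big(-\Theta(L^2/g(L)^2)\big). \tag{3}$$
Precisely, one policy achieves (3) for all large $L$, and no policy improves on its order for all large $L$. For $\rho>1$, the optimal peak response to disturbances of large amplitude $W$ is of order $Wg(W)$ in the same sense. Thus the entropy decides whether the loop can be stabilized, while the spectral radius decides the size of its excursions.

The form of $g$ has a simple explanation. A disturbance has an order of magnitude $n\approx\log L$, and the plant runs open loop during the $\log_M n$ steps needed to name it. Another $\log_M\log n$ steps are needed because the disturbance may follow smaller ones, at a time that the decoder does not know. No prefix code has these lengths, since $\sum1/(n\log n)=\infty$. Our code is not prefix-free: on its way to the intended magnitude, the decoder may act on much smaller ones, which does no harm.

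We borrow the zooming steps from [4], [5], the coding of unbounded integers from Elias [14], and the synchronizing prefix from Gilbert [15]. The saving from dropping the prefix condition is familiar from one-to-one codes [16]. Counting control sequences is the usual route to data-rate converses [1], [10]; we apply it to trains of pulses of increasing size.

Section II collects definitions and background. Section III contains the lower bounds, the policy and its analysis. Section IV treats the scalar example of [7].

## II. Finite-Rate Control, Tails, and Rates of Convergence

### A. Preliminaries

Throughout, $(A,B)$ is controllable and $\rho\ge1$. Except in statements about arbitrary disturbances, the $w_t$ are i.i.d. $N(0,\Sigma)$ with $\Sigma$ positive definite, and are independent of $x_0$.

The channel is memoryless, has finite alphabets, and its outputs are fed back to the encoder. Under a *policy*, the input $q_t$ is a measurable function of $x_0,\dots,x_t$ and the earlier outputs, and $u_t$ is a function of the outputs up to time $t$. A randomized policy may also use an independent random variable shared by both ends. The noiseless channel has alphabet $\{0,\dots,M-1\}$, with $M\ge2$.

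Norms are Euclidean. Positive constants $c,C$ depend only on the plant, the channel and fixed design parameters, and may change from line to line. We write $\asymp$ for equality up to such constants.

The open-loop amplification over $k$ steps is
$$G(k)=\max\Big\{\Big|\sum_{i<k}A^{k-1-i}\xi_i\Big|:\ \sum_{i<k}|\xi_i|^2=1\Big\}.$$
It is nondecreasing and at least $1$. Since $G(k)^2\asymp\sum_{i<k}\|A^i\|^2$, the Jordan form gives
$$G(k)\asymp k^{m-1}\rho^k\quad(\rho>1),\qquad G(k)\asymp k^{m-1/2}\quad(\rho=1). \tag{4}$$
Hence $g(L)\asymp G(\lceil\log_M(\log L\,\log\log L)\rceil)$. We set $g(L)=g(e^e)$ for $L<e^e$. Then $g\ge1$ is continuous and nondecreasing, and $g(2L)\le Cg(L)$.

**Definition II.1.** The *long-run tail* of a policy is
$$\Pi(L)=\limsup_{n\to\infty}\frac1n\sum_{t<n}P(|x_t|>L).$$
The *gain* $\Gamma(W)$ of a nonrandomized policy over the noiseless channel is the supremum of $|x_t|$ over all $t$, all $|x_0|\le W$, and all disturbances with $\sup_i|w_i|\le W$.

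### B. Zero-error capacity

Let $R_0$ be the supremum of $(\log M')/N$ over feedback codes that convey one of $M'$ messages in $N$ channel uses without error. Shannon's formula for $R_0$ [17, Theorem 7], combined with the minimax theorem, gives the following.

**Fact II.1.** If $R_0>0$, there is a probability distribution $Q$ on the outputs such that, for every input $q$,
$$Q\{\text{outputs that have positive probability under }q\}\ge e^{-R_0}. \tag{5}$$

For the noiseless channel, $R_0=\log M$ and $Q$ is uniform. For any channel with $R_0>0$, we put $M=e^{R_0}$ in (2).

### C. Rates of convergence: geometric ergodicity

Let $P$ be a Markov transition kernel. A set $S$ is *petite* if some mixture of the kernels $P^j(X,\cdot)$ dominates one nonzero measure for all $X\in S$. An irreducible chain is aperiodic if $P^j(X,\cdot)$ and $P^{j+1}(X,\cdot)$ dominate a measure $\nu$ for all $X$ in a set of positive $\nu$-measure [18, Section 5.4]. We write $\|\mu\|_f=\sup_{|\phi|\le f}|\mu(\phi)|$.

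**Theorem II.1** ([18, Theorem 15.0.1]). *Let a chain be $\varphi$-irreducible and aperiodic. Suppose $PV\le(1-\epsilon)V+b1_S$ for a finite function $V\ge1$, a petite set $S$, $\epsilon>0$ and $b<\infty$. Then the chain has a unique invariant law $\pi$, with $\pi(V)<\infty$, and $\|P^t(X,\cdot)-\pi\|_V\le CV(X)\zeta^t$ for some $\zeta<1$.*

## III. Optimal Tails under Finite-Rate Feedback

### A. A general lower bound

In this subsection the channel is any channel with $R_0=\log M>0$. We construct more disturbances than the channel can distinguish.

Fix an integer $D\ge1$ with $(D+1)/D<M$. Let $N_k=\lceil5M^k/k\rceil$, and let $S_k$ be the set of $N_k$ integers in $(DN_k,(D+1)N_k]$. Since $N_k/N_{k-1}\to M$, for large $k$ we have
$$\min S_k-\max S_{k-1}\ge cM^k/k. \tag{6}$$

For each $k$, fix a sequence $\xi^k$ that attains $G(k)$. The *pulse* of length $k$ and height $s\in S_k$ is $4^s\xi^k$. Given a large integer $K$, a *pattern* $\phi$ is a concatenation of one or more pulses whose lengths are strictly increasing and lie in $[K,K^2]$. Let $T(\phi)$ be its total length, and let $k$ and $s=s(\phi)$ be the length and height of its last pulse. Put
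$$Y(\phi)=\sum_{i<T(\phi)}A^{T(\phi)-1-i}\phi_i,\qquad L(\phi)=4^{s-1}G(k).$$
For large $K$,
$$T(\phi)\le k^2\le s,\qquad\sum_i|\phi_i|^2\le2\cdot16^s,\qquad3L(\phi)\le|Y(\phi)|\le5L(\phi). \tag{7}$$
For the last claim, the final pulse contributes a vector of norm $4L(\phi)$. By (6), the earlier pulses contribute at most $2\cdot4^{s-cM^k/k}G(k^2)$, which is below $L(\phi)$ because $G(k^2)\le e^{Ck^2}$.

We also have $\log L(\phi)\asymp s\asymp M^k/k$ and $\log\log L(\phi)\asymp k$. Therefore (2) and (4) give
$$g(L(\phi))\asymp g(4^s)\asymp G(k),\qquad4^s\asymp L(\phi)/g(L(\phi)). \tag{8}$$

**Lemma III.1.** *Let $K$ be large. Fix a nonrandomized policy, a time $t_0$, the history before the channel use at $t_0$, and a disturbance sequence from $t_0$ on. There is a pattern $\phi$ such that, when $\phi$ is added to the disturbance starting at $t_0$, some output string of positive probability leads to $|x_{t_0+T(\phi)}|>L(\phi)$.*

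*Proof.* Suppose not. Let $O(\phi)$ be the set of output strings of length $T(\phi)$ that have positive probability when $\phi$ is added. Applying (5) one symbol at a time gives $Q^{\otimes T(\phi)}(O(\phi))\ge M^{-T(\phi)}$.

We claim that distinct patterns of equal length have disjoint sets $O$. Suppose that they share a string. Delete their common final pulses, if any, and truncate the string accordingly. By causality, we obtain two patterns $\phi,\phi'$ of equal length $T$ that share a string and have different last pulses. Say $s(\phi')<s(\phi)$, so that $L(\phi')\le L(\phi)/4$.

The shared string produces the same controls in both cases. The two states at time $t_0+T$ therefore differ by $Y(\phi)-Y(\phi')$, and by (7),
$$|Y(\phi)-Y(\phi')|\ge\tfrac74L(\phi)>L(\phi)+L(\phi').$$
This contradicts the supposed bounds on the two states, and the claim follows.

There are thus at most $M^T$ patterns of each length $T$. No pattern is longer than $K^4$, so
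$$\prod_{k=K}^{K^2}\Big(1+\frac5k\Big)\le\prod_{k=K}^{K^2}(1+N_kM^{-k})=1+\sum_\phi M^{-T(\phi)}\le1+K^4.$$
The left side telescopes and is asymptotic to $K^5$. This is a contradiction for large $K$. ∎

**Theorem III.2.** *Let $R_0>0$. There are constants $c,C$, independent of the policy, such that the following hold.*

*(i) Every policy, possibly randomized, has $\Pi(L)\ge\exp(-CL^2/g(L)^2)$ for an unbounded set of levels $L$.*

*(ii) If $\rho>1$ and the channel is noiseless, every nonrandomized policy has $\Gamma(W)\ge cWg(W)$ for an unbounded set of amplitudes $W$.*

*Proof.* (i) Fix $t_0$. Let $P_\phi$ be the law of the loop when $w_{t_0+i}$ is replaced by $\phi_i+\omega_i$ for $i<T(\phi)$, where the $\omega_i$ are independent and uniform on the unit ball. Let $\epsilon_0$ be the smallest positive transition probability of the channel. Apply Lemma III.1 conditionally on the past, the shared randomness and the $\omega_i$, and take expectations. This gives
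$$1\le\sum_\phi\epsilon_0^{-T(\phi)}P_\phi\big(|x_{t_0+T(\phi)}|>L(\phi)\big).$$
The density of $w_t$ is at least $c\exp(-C|\phi_i|^2)$ on the unit ball around $\phi_i$. By (7), there is thus a constant $C_1$ with
$$1\le\sum_\phi\exp\big(C_116^{s(\phi)}\big)\,P\big(|x_{t_0+T(\phi)}|>L(\phi)\big).$$
The sum is finite, so averaging over $t_0$ allows us to replace each probability by $\Pi(L(\phi))$.

A pattern is determined by its set of heights, so at most $2^s$ patterns have last height $s$. Since $\sum_{s\ge1}2^se^{-16^s}<1$, some pattern satisfies
$$\Pi(L(\phi))\ge\exp\big(-(C_1+1)16^{s(\phi)}\big).$$
Now use (8) and let $K\to\infty$.

(ii) Apply Lemma III.1 with $t_0=0$, $x_0=0$ and the zero disturbance. The resulting pattern has amplitude at most $W=4^{s(\phi)}$, and $\Gamma(W)>L(\phi)\ge cWg(W)$ by (8). Let $K\to\infty$. ∎

### B. On commas and interruptions

In Sections III-B to III-E the channel is noiseless and $\log M>h(A)$. We first build a code for the integers whose transmission can be abandoned in favor of a new one.

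Fix $\ell\ge3$. For $j\ge1$ put $\mu(j)=\lceil\log_Mj\rceil+\ell+2$. The *codewords* are the words
$$0^{\mu(j)}\,1\;\alpha\;1\,0^\ell\,1, \tag{9}$$
where $\alpha$ has length $j$ and contains no run of $\mu(j)-1$ zeros. List them as $\mathsf c_1,\mathsf c_2,\dots$ in order of nondecreasing $j$. Let $k_n$ be the length of $\mathsf c_n$ and $\mu_n$ its number of leading zeros. The sequence $\mu_n$ is nondecreasing. We call the initial word $0^{\mu_n}1$ the *comma* of $\mathsf c_n$.

**Lemma III.3.** *The codewords have the following properties.*

*(i) $k_n\le\log_M(n\log n)+C$ for $n\ge2$.*

*(ii) Every run of zeros in $\mathsf c_n$ after the comma has length at most $\mu_n-2$.*

*(iii) If $\mathsf c_{n'}$ is a proper prefix of $\mathsf c_n$, then $n'\le n/2$.*

*(iv) For large $n$, every codeword with the same comma as $\mathsf c_n$ has length at most $C\log n$, and $\mu_{n'}\ge\mu_n-1$ whenever $n'\ge n/2$.*

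*Proof.* The fraction of words of length $j$ that are excluded is at most $jM^{1-\mu(j)}\le1/2$. If $\mathsf c_n$ has parameter $j$, it follows that
$$M^{j-1}/2<n<2M^j. \tag{10}$$
Since $k_n=j+\lceil\log_Mj\rceil+2\ell+5$, this proves (i). Part (ii) holds by construction.

In (iii) the two commas coincide. The word $\alpha'10^\ell1$ is a proper prefix of $\alpha10^\ell1$ and ends in $1$, so it is a prefix of $\alpha1$. Hence $j'\le j-\ell-1$, and (10) gives $n'<4M^{-\ell}n\le n/2$.

In (iv), equal commas force $j'\le Mj$. If $n'\ge n/2$, then (10) gives $j'\ge j-4$, which is at least $j/M$ for large $j$. ∎

### C. A coding and control policy with random restart times

Choose $F$ with $(A+BF)^d=0$. The decoder will produce corrections $v_t\in\mathbb R^d$, and the controller uses
$$u_t=F\hat x_t,\qquad\hat x_{t+1}=(A+BF)\hat x_t-v_t,\qquad\hat x_0=0.$$
With $v_t=0$ for $t<0$, the error $e_t=x_t-\hat x_t$ satisfies
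$$e_{t+1}=Ae_t+v_t+w_t,\qquad|x_t|\le|e_t|+C\max_{1\le i\le d}|v_{t-i}|. \tag{11}$$

*Commands.* The image of the unit ball under $A^\ell$ has a $\frac14$-net with at most $C_d\prod_i\max(1,\sigma_i)$ points, where the $\sigma_i$ are the singular values of $A^\ell$ and $C_d$ depends only on $d$. The product is the largest norm of an exterior power of $A^\ell$, so it equals $e^{\ell h(A)+o(\ell)}$. We can therefore fix $\ell\ge3$ and such a net $\mathcal P$, containing $0$, with fewer than $M^{\ell-1}$ points.

Assign to each $p\in\mathcal P$ a distinct *command*, which is a word of length $\ell$ ending in $1$. The point $0$ receives $1^\ell$. One further word of this form is the command OUT.

*Parameters.* Let $\beta=2(\|A\|+1)$. If $\rho>1$, choose $\delta\in(0,1)$ with $\beta^{1-\delta}<\rho$. If $\rho=1$, take $\delta=1/2$. Choose an integer $\lambda$ with
$$2^{(1-\delta)\lambda}\ge\beta^\ell. \tag{12}$$
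Finally, let $r_0\ge2\beta^\ell$ be a power of two, large enough for the proof of Lemma III.4. For $r\ge r_0$ put $n(r)=\lceil\log_2(rg(r))\rceil$. By Lemma III.3(i) and (4),
$$k_{n(r)}\le C\log\log r,\qquad G(k_{n(r)})\le Cg(r). \tag{13}$$

**The decoder** stores a level $s\ge0$ and two words $z,y$. On receiving $q_t$, it replaces $z$ by $zq_t$ if this is a prefix of a codeword. Otherwise it replaces $z$ by the terminal run of zeros of $zq_t$, which may be empty. It then performs the first applicable step below.

1. If $z=\mathsf c_n$ for some $n$, it sets $s=n$ and empties $y$.
2. If $z$ is a comma, it sets $s=0$ and empties $y$.
3. Otherwise it appends $q_t$ to $y$. If $y$ now has length $\ell$, it executes $y$ and empties it.

Executing the command of a point $p$ sets $v_t=-2^sp$ and then replaces $s$ by $\max(s-1,0)$. Executing OUT replaces $s$ by $s+\lambda$. Other words have no effect. Unless a point command is executed, $v_t=0$.

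Every all-zero word, including the empty one, is a prefix of a codeword. So $z$ is always a prefix of a codeword, and it always contains the whole terminal run of zeros of the received string.

**The encoder** keeps copies of $s,z,y,\hat x_t$. It also stores a threshold $\theta$, a queue of symbols, and a mode, which is *acquisition* or *tracking*. At time $t$ it proceeds as follows.

1. If $|e_t|>\theta$, an *alarm* occurs. Its *size* $r$ is the least power of two with $r\ge\max(|e_t|,r_0)$. The encoder sets $\theta=r$ and enters acquisition mode. It replaces the queue by $\mathsf c_{n(r)}$, omitting as many leading zeros as $z$ has terminal zeros.
2. If there is no alarm and the queue is empty, it compares $|e_t|$ with $2^s$. If $|e_t|>2^s$, it loads OUT. Otherwise it enters tracking mode, sets $\theta=2^s$, and loads the command of a point $p$ with $|A^\ell e_t-2^sp|\le2^s/4$. It takes the first such point in a fixed ordering that begins with $0$.
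3. It removes and sends the first symbol of the queue, and updates its copies. If the mode is tracking and the queue is now empty, it sets $\theta=2^s$. Otherwise it multiplies $\theta$ by $\beta$.

The memory starts *at rest*: the mode is tracking, $\theta=1$, $s=0$, $\hat x=0$, and the queue, $z$ and $y$ are empty.

The alarms are stopping times. After each one, the encoder announces a level, zooms out if necessary, and then zooms in. OUT is never loaded in tracking mode, because there an empty queue means $\theta=2^s$.

**Lemma III.4.** *Consider an alarm of size $r$, and let $n=n(r)$. Until the next alarm, the following hold for every disturbance.*

*(i) While $\mathsf c_n$ is being sent, the norms of the corrections sum to at most $r$.*

*(ii) When $\mathsf c_n$ is complete, $s=n$. From then on, the decoder executes exactly the commands loaded by the encoder.*

*Proof.* We prove by induction that at each alarm:

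(∗) $z$ ends in at most $\mu_n$ zeros, and $z$ is either all zeros or begins with a comma that has at most $\mu_n+1$ zeros.

In particular, step 1 of the encoder is well defined. A string of commands has no run of $\ell$ zeros, so it completes neither a comma nor a codeword. The decoder therefore follows the encoder before the first alarm, and (∗) holds at that alarm.

Assume (∗). While the leading zeros are sent, no command is executed, because commands end in $1$. Once the terminal run has length $\mu_n$, Lemma III.3(ii) and (∗) show that $z$ cannot begin with an old comma. Hence $z=0^{\mu_n}$. The next symbol completes the comma and sets $s=0$, and $z$ then follows $\mathsf c_n$ to its end. At that moment $s=n$ and $y$ is empty. Only commands follow, which proves (ii).

Between the comma and the end of $\mathsf c_n$, the decoder may recognize shorter codewords and execute unintended commands. By Lemma III.3(iii), its level is at most $n/2+\lambda k_n$ in this period. The corrections therefore sum to at most $Ck_n2^{n/2+\lambda k_n}$. Since $2^n\le2rg(r)$, (13) shows that this is at most $r$ when $r_0$ is large. This proves (i).

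It remains to check (∗) at the next alarm, of size $r'$ and index $n'=n(r')$. If that alarm interrupts acquisition, then $r'>\theta\ge r$, so $\mu_{n'}\ge\mu_n$. The terminal run has at most $\mu_n$ zeros, and any comma at the start of $z$ has at most $\mu_n+1$. So (∗) holds.

If it interrupts tracking, the terminal run has fewer than $\ell$ zeros. Suppose $z$ is not all zeros. Then $z$ extends $\mathsf c_n$, so at most $C\log n$ steps have elapsed, by Lemma III.3(iv). Hence $s\ge n-C\log n\ge n/2$. Since $r'>\theta\ge2^s$, we have $n'\ge n/2$, and so $\mu_{n'}\ge\mu_n-1$. This gives (∗). ∎

The next lemma shows that an alarm needs a recent disturbance comparable to the whole error. This prevents open-loop growth from compounding over successive alarms.

**Lemma III.5.** *At an alarm time $\tau\ge1$, we have $|e_\tau|\le C\max_{(\tau-\ell)^+\le i<\tau}|w_i|$.*

*Proof.* Let $\theta<|e_\tau|$ be the threshold that is exceeded. Suppose first that it arose by multiplication by $\beta$. Then $|e_{\tau-1}|\le\theta/\beta$, and $|v_{\tau-1}|\le\theta/\beta$ by Lemma III.4. Thus $|Ae_{\tau-1}+v_{\tau-1}|\le\theta/2$, which gives $|w_{\tau-1}|\ge|e_\tau|/2$.

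Otherwise, a point command was loaded at time $\tau-\ell$ at some level $s$, and $\theta\ge2^s/2$. Then
$$\Big|e_\tau-\sum_{i<\ell}A^iw_{\tau-1-i}\Big|=|A^\ell e_{\tau-\ell}-2^sp|\le\theta/2,$$
so the sum has norm at least $|e_\tau|/2$. ∎

### D. Pathwise bounds

Call the loop *settled* at time $t$ if there is no alarm at $t$, the mode is tracking, $s=0$, and $z$ is all zeros. In that case $|e_t|+|v_t|\le C$. The loop is settled at all times before the first alarm.

**Lemma III.6.** *Let an alarm of size $r$ occur at time $\tau\le t$, with no alarm in $(\tau,t]$. Put*
$$W=\Big(r^2+\sum_{\tau\le i<t}|w_i|^2\Big)^{1/2}.$$
*If $\rho>1$, one may instead take $W=\max(r,\max_{\tau\le i<t}|w_i|)$. Then*
$$|e_t|+|v_t|\le CWg(r).$$
*Moreover, the level after the comma is at most $C\log r$, and the loop is settled at $t$ if $t-\tau\ge C\log r$.*

*Proof.* Let $n=n(r)$, and let $k\le k_n$ be the number of symbols queued at the alarm. Let $I$ be the number of OUT commands loaded in $[\tau,t]$. Call $j\ge0$ an *acquisition index* if $\tau+j\le t$ and tracking does not resume before time $\tau+j$. Every such index satisfies $j\le k+I\ell$. Since no new alarm occurs, it also satisfies
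$$|e_{\tau+j}|\le\beta^jr. \tag{14}$$
If $I\ge1$, the last OUT was loaded because
$$2^{n+\lambda(I-1)}<|e_{\tau+k+(I-1)\ell}|. \tag{15}$$
From (12), (14), (15) and $2^n\ge r$ we get $2^{\delta\lambda(I-1)}\le\beta^k$. Hence $I\le Ck_n$.

We claim that
$$|e_{\tau+j}|\le CWg(r)\quad\text{for every acquisition index }j. \tag{16}$$

If $\rho=1$, then (11) and Lemma III.4 give $|e_{\tau+j}|\le2G(j+1)W$. Since $j\le Ck_n$, the claim follows from (4) and (13).

Let $\rho>1$. By (11) and (14), $|w_{\tau+i}|\le2\beta^{i+1}r$ for $i<j$. Interpolating between this bound and $|w_{\tau+i}|\le W$ gives
$$|w_{\tau+i}|+|v_{\tau+i}|\le Cr(W/r)^\delta\beta^{(1-\delta)i}.$$
By (4), $\|A^{j-1-i}\|\le C\rho^{-i}G(j)$. Because $\beta^{1-\delta}<\rho$, summing in (11) yields $|e_{\tau+j}|\le CG(j)\,r(W/r)^\delta$ for $j\ge1$.

Also $G(k+i\ell)\le C\beta^{i\ell}G(k)$. With (12) and (13), we conclude that for every $i\ge0$ and every acquisition index $j\le k+i\ell$,
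$$|e_{\tau+j}|\le C\,2^{(1-\delta)\lambda i}\,rg(r)\,(W/r)^\delta. \tag{17}$$
If $I\ge1$, take $i=I-1$ and compare with (15), using $2^n\ge rg(r)$. This gives $2^{\delta\lambda(I-1)}\le C(W/r)^\delta$. Thus $2^{\lambda I}\le CW/r$, which also holds when $I=0$. Now (17) with $i=I$ proves (16).

In both cases, (15), (16) and $2^n\le2rg(r)$ give $2^{n+\lambda I}\le CWg(r)$. Tracking begins at level $n+\lambda I$ and lowers it by one every $\ell$ steps until it reaches $0$. During tracking, $|e_t|+|v_t|\le C2^s$. Together with (16) and Lemma III.4, this proves the bound.

Finally, $n+\lambda I\le C\log r$, and acquisition lasts at most $Ck_n$ steps. The word $z$ is all zeros after $C\log n$ steps, by Lemma III.3(iv). So the loop settles within $C\log r$ steps. ∎

To measure recent disturbance energy, fix $\kappa>0$ and define
$$H_0=1+|x_0|^2,\qquad H_{t+1}=\max(H_t-\kappa,1)+|w_t|^2. \tag{18}$$

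**Theorem III.7.** *Let the channel be noiseless with $\log M>h(A)$. The policy of Section III-C has the following properties.*

*(i) If $\rho>1$, then $\Gamma(W)\le CWg(W)$ for all $W\ge1$.*

*(ii) For every $x_0$, every disturbance and every $t$,*
$$|x_t|+|e_t|+|v_t|\le C\sqrt{H_t}\;g\big(\sqrt{H_t}\big), \tag{19}$$
*where $C$ may depend on $\kappa$. Moreover, either the loop is settled at $t$, or the latest alarm has size at most $C\sqrt{H_t}$.*

*Proof.* (i) By Lemma III.5 and $|e_0|\le W$, every alarm has size at most $CW$. Apply Lemma III.6 in its second form, and then (11).

(ii) From (18), for $t'\le t$,
$$H_{t'}+\sum_{t'\le i<t}|w_i|^2\le H_t+\kappa(t-t'). \tag{20}$$
Suppose the loop is not settled at $t$. Let $\tau$ be the latest alarm, with size $r$, and take $W$ in the first form of Lemma III.6. Then $t-\tau\le C\log r\le C\log W$. By (20) and Lemma III.5, or $|e_0|^2\le H_0$ when $\tau=0$,
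$$W^2\le C\big(H_t+\kappa(t-\tau+\ell)\big)\le CH_t+C\log W.$$
Hence $r\le W\le C\sqrt{H_t}$. Lemma III.6 now gives the bound on $|e_t|+|v_t|$, which is immediate at settled times. The bound on $|x_t|$ follows from (11), because $H_{t-i}\le H_t+\kappa d$ for $i\le d$. ∎

### E. Geometric ergodicity

Let $\mathbb M$ be the set of memory values, including $\hat x$, that can be reached from rest. It is countable. The pair $X_t$, consisting of $x_t$ and the memory before step $t$, is a time-homogeneous Markov chain on $\mathbb X=\mathbb R^d\times\mathbb M$. Every point of $\mathbb X$ is the end of some finite history from rest, since the last disturbance, or $x_0$, can be chosen freely.

**Theorem III.8.** *Let the channel be noiseless with $\log M>h(A)$. Under the policy of Section III-C, the chain $\{X_t\}$ has a unique invariant law $\pi$. There are $c>0$, $\zeta<1$ and a finite function $V$ such that*
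$$\|P^t(X,\cdot)-\pi\|_f\le CV(X)\zeta^t,\qquad f=\exp\big(c|x|^2/g(|x|)^2\big).$$
*For every law of $x_0$ and every $L$,*
$$\Pi(L)=\pi(|x|>L)\le C\exp\big(-cL^2/g(L)^2\big).$$
*The same tail bound holds under $\pi$ for $e$ and $v$.*

*Proof.* *Drift.* Choose $c_0>0$ with $b_0=E\exp(c_0|w_0|^2)<\infty$, and then $\kappa$ with $b_0e^{-c_0\kappa}\le1/2$. Let $U(X)$ be the infimum of $H_t$ over all histories from rest that end at $X$. For fixed memory, $U$ is an infimum of continuous functions of $x$, so it is measurable. Extending histories by one step gives
$$U(X_{t+1})\le\max(U(X_t)-\kappa,1)+|w_t|^2.$$
With $V=e^{c_0U}$ and $b=b_0e^{c_0}$, it follows that
$$PV\le\tfrac12V+b\le\tfrac34V+b1_{\{V\le4b\}}.$$

*Petite sets.* Let $\eta=1/(4\|A^\ell\|)$. Let $S_0$ be the set of states with memory at rest and $|x|\le\eta$, and let $\nu$ be Lebesgue measure on $S_0$. Suppose $U(X)\le N$, and choose a history ending at $X_t=X$ with $H_t\le N+1$. By Theorem III.7(ii), either the loop is settled or its latest alarm has size bounded in terms of $N$.

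Suppose that the subsequent errors have norm at most $\eta$. Then no further alarm occurs, and every command loaded after time $t$ is $1^\ell$. The memory follows a path determined by $X$. By Lemma III.6 and the nilpotence of $A+BF$, it is at rest after some number $J$ of steps, where $1\le J\le J_N$ and $J_N$ depends only on $N$.

Along this path, $|Ae_i+v_i|$ is bounded in terms of $N$, by (19), Lemma III.4(i) and the bound on the level in Lemma III.6. Each successive error therefore has a conditional density bounded below on the ball of radius $\eta$. Hence
$$\sum_{j=1}^{J_N}P^j(X,\cdot)\ge\epsilon_N\nu\quad\text{whenever }U(X)\le N,$$
for some $\epsilon_N>0$. So the chain is $\nu$-irreducible and the sublevel sets of $V$ are petite.

*Aperiodicity.* Start in $S_0$. Keep the errors in the ball of radius $\eta$, except at one time $i\in\{1,2\}$, when $r_0/2<|e_i|\le r_0$. This raises an alarm of size $r_0$. Only ones were sent before it, so the whole codeword is queued. The memory then returns to rest after a number $J'$ of steps that does not depend on $i$. Thus $P^{J'+1}(X,\cdot)$ and $P^{J'+2}(X,\cdot)$ both dominate a multiple of $\nu$ on $S_0$, and the chain is aperiodic.

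*The weight and the tail.* Theorem II.1 now gives geometric convergence in the $V$-norm, with $\pi(V)<\infty$. By (19) and the continuity of $g$, we have $|x|+|e|+|v|\le C\sqrt U\,g(\sqrt U)$. If the left side is at least $L$, then either $\sqrt U\ge L$ or $L\le C\sqrt U\,g(L)$. In both cases $U\ge cL^2/g(L)^2$. Taking $L=|x|$ gives $f\le V$ for small $c$, and Markov's inequality gives the tail bounds. Convergence from every initial state gives $\Pi(L)=\pi(|x|>L)$. ∎

Theorems III.2(i) and III.8 together prove (3). Theorems III.2(ii) and III.7(i) give the optimal order of the gain.

**Remark III.1.** The weight $f$ is optimal apart from the value of $c$. Suppose that under some policy the law of $x_t$ converges in total variation. By Theorem III.2(i), the function $\exp(C'|x|^2/g(|x|)^2)$ is not integrable under the limit law once $C'$ exceeds the constant in that theorem.

### F. Noisy channels

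The zero-error capacity is known to govern almost sure boundedness under bounded disturbances [19]. When it vanishes, as for the erasure channel, the tail of an unstable plant is at best a power law [20]. When it exceeds the entropy, it determines how close to Gaussian the tail can be.

**Theorem III.9.** *Let $\rho>1$ and $R_0>h(A)$. There is a policy with*
$$\Pi(L)\le\exp\big(-cL^2/(\log L)^{2\gamma}\big)$$
*for some $c>0$ and all large $L$ if and only if $\gamma>(\log\rho)/R_0$.*

*Proof.* If $\gamma\le(\log\rho)/R_0$, then $g(L)/(\log L)^\gamma\to\infty$, and Theorem III.2(i) excludes the bound.

Otherwise, choose a zero-error feedback code of length $N$ with $M'$ messages such that
$$\frac{\log M'}N>\max\Big(h(A),\frac{\log\rho}\gamma\Big).$$
Keep the controller leading to (11), and apply corrections only at the last step of each block of $N$ steps. The sampled error $e_{iN}$ then obeys the recursion in (11) with matrix $A^N$ and i.i.d. nondegenerate Gaussian noise. One noiseless $M'$-ary symbol is available per block.

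Use the encoder and decoder of Section III-C for this sampled system. Theorem III.8, applied to the pair $(A^N,I)$, bounds the limiting tails of the sampled errors and corrections. The power of $\log L$ in the corresponding function $g$ is $N\log\rho/\log M'<\gamma$, so that function is $o((\log L)^\gamma)$. By (11), $|x_t|$ is at most a constant times the sum of the norms of boundedly many sampled errors, corrections and disturbances. A union bound completes the proof. ∎

## IV. An Example in Networked Control

Consider the scalar plant of [7],
$$x_{t+1}=ax_t+bu_t+w_t,\qquad b\ne0,$$
with Gaussian noise and an $M$-ary channel without erasures. If $1<|a|<M$, the optimal exponent $-\log\Pi(L)$, in the sense of (3), is of order
$$\frac{L^2}{(\log L\,\log\log L)^{2\log|a|/\log M}}.$$
For $a=2$ and two bits per step, this is $L^2/(\log L\,\log\log L)$. For $|a|=1$, the order is $L^2/\log\log L$ for every $M\ge2$.

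We compare this with the zooming policy of [6], [7] for $|a|>1$. That policy applies no control while $|x_t|$ exceeds a fixed multiple of the bin size $\Delta_t$. The bin size grows by at most a fixed factor $\Lambda>|a|$ per step.

**Proposition IV.1.** *Let $\chi=\log\Lambda/\log(\Lambda/|a|)>1$. Every invariant law $\pi'$ of the zooming loop satisfies $\pi'(|x|>L)\ge\exp(-CL^{2/\chi})$ for all large $L$, with $C$ depending on $\pi'$.*

*Proof.* Start the loop in $\pi'$. With probability at least $1/2$, both $|x_0|$ and $\Delta_0$ are below a constant. Independently, for large $W$, the event
$$w_0\ge3W,\qquad\sum_{i\ge1}|a|^{-i}|w_i|\le W$$
has probability at least $e^{-CW^2}$. On both events, $|x_1|\ge2W$. By induction, $|x_{1+j}|\ge|a|^jW$ and no control is applied at time $1+j$, as long as $|a|^jW>C\Lambda^j$. The last such $j$ is deterministic, and there $|x_{1+j}|\ge cW^\chi$. Stationarity gives the claim. ∎

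Thus every fixed zoom factor loses a power of $L$ in the exponent. The policy of Section III-C loses only the logarithmic factors that Theorem III.2 shows to be unavoidable.

## V. Conclusion

For controllable Gaussian plants with $\rho\ge1$ and a noiseless link above the data-rate limit, we determined the order of the exponent of the lightest long-run tail. At level $L$, the link costs as much as a delay of $\log_M(\log L\,\log\log L)$ steps. A time-invariant policy with random restart times attains this tail and is geometrically ergodic in the matching weighted norm. For $\rho>1$, the same policy has the optimal order of gain for large disturbances.

The constants in the upper and lower bounds do not match. Finding them remains open, as do the optimal gain for vanishing disturbances and the power of $\log\log L$ for general noisy channels.
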